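\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\textit{Proof of #1.}}{\hfill$\square$}
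\allowdisplaybreaks

\title{\LARGE \bf
Setpoint control of large, randomly perturbed bilinear systems\\ from data with a polynomial signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurate data must be to control a continuous-time bilinear system with $n$ states, a fixed number of inputs and matrices of bounded norm.
If a fixed fraction of the modes is uniformly unstable and the noise uses at most half of its bound, stabilizing the systems consistent with the data by smooth time-invariant feedback requires a signal-to-noise ratio exponential in $n$.
We show that the bilinear term typically removes this barrier.
Add Gaussian matrices of any fixed small size to the coefficients of two inputs.
For large $n$, with probability at least $1-\exp(-n)$, a polynomial signal-to-noise ratio then suffices for one sampled controller to bring all consistent systems within any distance $\epsilon$ of a setpoint in the unit ball, from a basin of unit radius.
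The setpoint need not be an equilibrium.
The inputs oscillate persistently and, for fixed $\epsilon$, their amplitude is polynomial in $n$.
The conclusion fails for one input.
\end{abstract}

\section{Introduction}

Noisy data leave a set of candidate models, and a data-driven controller has to work for all of them.
For bilinear systems, Bisoffi, Steeman and De Persis \cite{bsd} design an affine law by linear matrix inequalities.
When these are feasible, the law stabilizes a setpoint whose equilibrium input is known, or a neighborhood of the setpoint otherwise.
This leaves open how good the data must be for a design to exist.
The question matters most when there are many states and few inputs, as in the Carleman and Koopman models that motivate \cite{bsd}.

The design in \cite{bsd} stabilizes the linearization and dominates the bilinear term.
With many unstable modes, this strategy tolerates only exponentially small noise.
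We show that a controller which acts through the bilinear term tolerates polynomially small noise.
Linear systems are a special case of bilinear ones, so this cannot hold for every system.
We prove it in the sense of smoothed analysis \cite{st}, that is, for every system after a small random perturbation.

\emph{Related literature.}
Data-driven designs for bilinear systems return linear or rational feedback laws \cite{bdt,bsd,chatz,xie}; see \cite{sattar} for an overview that includes finite-sample results.
Integral action and internal models remove steady-state errors for nonlinear systems with a constant input matrix \cite{hu,liuguo}.
For linear systems, exponential dependence on the dimension is known for the control energy \cite{pzb} and for the sample complexity of stabilization \cite{tsiamis,zeng}.
Our lower bound is of this kind, and its proof adapts the sensitivity argument of \cite{fl}.
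That switching can sharply reduce the control energy of networks was observed in \cite{li}.

Moving along Lie brackets by oscillating inputs is classical \cite{hh,liu}.
It yields practical stabilization of points and curves that the system cannot follow exactly \cite{ms,gz}, and it underlies model-free schemes \cite{suttner}.
Closest to our problem, \cite[Cor.~1.4]{jp} finds the order of the cost of keeping a fixed known system in a shrinking sub-Riemannian ball around a point that is not an equilibrium.
These works do not bound their constants in terms of the dimension.
Products of logarithmic length in generic matrices span all matrices \cite{ks}, but this statement is qualitative and does not concern brackets.
Smallest singular values of polynomial expressions in Gaussian variables are estimated in \cite{bcpv,cgh}, with bounds that are polynomial when the degree is fixed.
Here the degree has to grow with $n$.

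\emph{Contribution.}
The main result is Theorem~\ref{thm:main}.
It concerns normalized continuous-time systems in which the coefficients of two inputs are randomly perturbed, and it holds with high probability for large $n$.
At any fixed accuracy, it achieves setpoint control with a signal-to-noise ratio, an input amplitude and a number of stored input signals that are all polynomial in $n$.
To our knowledge, it is the first such guarantee for a fixed number of inputs and arbitrarily many unstable modes.
It rests on two results.
Theorem~\ref{thm:margin} is a quantitative Lie algebra rank condition: brackets of degree $O(\log n)$ of the two perturbed input fields span the state space with an inverse-polynomial margin, uniformly on a ball.
Theorem~\ref{thm:design} turns this margin into a controller.
It uses analytic dependence on the pulse size, so it does not need to approximate any bracket accurately.
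The main result is asymptotic and its constants are very large.

\emph{Structure.}
Section~\ref{sec:data} states the problem.
Section~\ref{sec:limits} proves the limitations of smooth feedback and of a single input.
Section~\ref{sec:design} gives the controller, and Section~\ref{sec:main} proves the main result.
Section~\ref{sec:example} compares the two noise thresholds on an example.

\emph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $W^\dagger$ for the pseudoinverse.
For a linear map $H$, $s_{\min}(H):=\min_{|y|=1}|Hy|$.
For a subspace $V$, $\Pi_V^\perp$ is the orthogonal projection onto $V^\perp$.
We set $\bx:=(x,1)\in\real^{n+1}$ and identify $\real^n\times\{0\}$ with $\real^n$.
The commutator is $[M,N]:=MN-NM$.

\section{Data collection, problem statement, preliminary definitions}
\label{sec:data}

To a matrix $S=[A~B~C~d]$ we associate the system
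\begin{equation}
\label{sys}
\dot x = Ax+Bu+C(u\otimes x)+d+e,
\end{equation}
with state $x\in\real^n$, input $u\in\real^m$ and noise $e$.
The plant corresponds to an unknown constant $S_\star$.
As in \cite{bsd}, we have $T$ samples of $x$, $u$ and $\dot x$.
The matrix $W_0$ has the samples of $(x,u,u\otimes x,1)$ as columns, and $X_1$ has those of $\dot x$.
Thus $X_1=S_\star W_0+E_0$, where $E_0$ collects the unknown noise samples.
We know $\xi>0$ with $\|E_0\|\le\xi$, which is the energy bound of \cite{bsd} for $\Xi=\xi I$.
The systems consistent with the data form the set
\[
\cC:=\{S\colon \|X_1-SW_0\|\le\xi\}\ni S_\star .
\]

\begin{assumption}
\label{ass:rank}
The rows of $W_0$ are linearly independent.
\end{assumption}

Let $\hat S:=X_1W_0^\dagger$ be the least-squares model.
Hats will mark quantities computed from it.
Since $\hat S-S=(X_1-SW_0)W_0^\dagger$,
\begin{equation}
\label{delta}
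\|S-\hat S\|\le\delta:=\xi\|W_0^\dagger\| \qquad \forall S\in\cC .
\end{equation}
We call $1/\delta$ the signal-to-noise ratio.
Our lower bound concerns the ratio $\|W_0\|/\xi$, which is $1/\delta$ times the condition number of $W_0$.

\begin{problem}
\label{problem}
Given a setpoint $\bar x$, a radius $R>0$, a bound $\bar e\ge0$ and an accuracy $0<\epsilon\le\min\{1,R\}$, design from the data a controller that measures $x$ and ensures
\begin{equation}
\label{goal}
|x(t)-\bar x|\le\max\{|x(0)-\bar x|-t,\,0\}+\epsilon\quad\forall t\ge0
\end{equation}
for all $S\in\cC$, all $|x(0)-\bar x|\le R$ and all measurable $e$ with $|e(t)|\le\bar e$.
\end{problem}

We do not assume that an equilibrium input for $\bar x$ exists.

Write $B=[b_1\cdots b_m]$ and $C=[C_1\cdots C_m]$, and set
\[
M_i:=[C_i~~b_i],\qquad N_i:=\smat{C_i & b_i\\ 0&0}.
\]
Then \eqref{sys} reads
\begin{equation}
\label{hom}
\dot\bx=\textstyle\sum_i u_iN_i\bx+(Ax+d+e).
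\end{equation}
Our controller uses the first two inputs and keeps the others at zero.
A \emph{bracket} is a letter $1$ or $2$, or a formal expression $[w',w'']$ in two brackets.
Its \emph{degree} is its number of letters.
A letter has \emph{depth} $0$, and the depth of $[w',w'']$ is one plus the larger of the depths of $w'$ and $w''$.
Set $N_{[w',w'']}:=[N_{w'},N_{w'']}$ and $g_w(x):=N_w\bx\in\real^n$.

\begin{definition}
A system has \emph{margin} $\sigma\in(0,1]$ on $\cB\subset\real^n$, with degree $r$ and depth $q$, if for each $x\in\cB$ and each unit $\ell\in\real^n$ some bracket $w$ of degree at most $r$ and depth at most $q$ satisfies $|\ell^\top g_w(x)|\ge\sigma$.
\end{definition}

\section{Data-driven setpoint control with smooth feedback or a single input}
\label{sec:limits}

We begin with the most favorable case in \cite{bsd}, where the setpoint and the equilibrium input are both zero.
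The next lemma gives both of our exponential bounds.

\begin{lemma}
\label{lem:jensen}
For $\alpha\in(0,1]$ there are $c_1,c_2>0$ and a compact set $\cK\subset\{\re s>0\}$ with the following property.
Let $\|A\|\le1$ and let $A$ have $k$ eigenvalues, counted with multiplicity, with real part at least $\alpha$.
If $\Psi$ is holomorphic on $\{\re s>0\}$ and $\rank((sI-A)\Psi(s)-I)\le m$ there, then
$1+\max_\cK\|\Psi\|\ge c_1\exp(c_2k/m)$.
\end{lemma}
\begin{proof}
Define
\begin{align*}
\phi(s)&:=\det\big(I+(2-s)(2I-A)^{-1}((sI-A)\Psi(s)-I)\big)\\
&\phantom{:}=\frac{\det(sI-A)}{\det(2I-A)}\det\big(I+(2-s)\Psi(s)\big).
\end{align*}
Then $\phi(2)=1$, and $\phi$ vanishes at the $k$ eigenvalues.
Let $a:=(1-8\alpha/9)^{1/4}$, $\zeta:=(s-2)/(s+2)$ and $\cK:=\{s\colon|\zeta|\le a\}$.
Since $|\zeta|^2=1-8\re s/|s+2|^2$, those eigenvalues satisfy $|\zeta|\le a^2$.
Jensen's formula in the variable $\zeta$ gives $\max_\cK|\phi|\ge a^{-k}$.
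On the other hand, $\phi$ is the determinant of a perturbation of $I$ of rank at most $m$.
Hence $|\phi|\le(c(1+\|\Psi\|))^m$ on $\cK$, with $c$ depending only on $\alpha$.
\end{proof}

\begin{theorem}
\label{thm:limits}
Let $d_\star=0$ and $\|A_\star\|\le1$, and let $A_\star$ have $k$ eigenvalues with real part at least $\alpha\in(0,1]$.
Let $e=0$ after the experiment.
There are $c_1,c_2>0$, depending only on $\alpha$, such that the following hold with $\Theta:=c_1\exp(c_2k/m)-1$.

(i) Let $\|E_0\|\le\xi/2$.
Consider a controller $\dot y=f_1(y,x)$, $u=f_2(y,x)$ of any finite order, possibly zero, with $f_1$, $f_2$ continuously differentiable and vanishing at the origin.
If it makes the origin Lyapunov stable for all $S\in\cC$ with $d=0$, then $\|W_0\|/\xi\ge\Theta$.

(ii) Suppose that from each small $x(0)$ some input keeps the plant in $|x(t)|\le\Gamma|x(0)|$ for all $t\ge0$.
Suppose also that either $C_\star=0$, or $\sup_t|u(t)|\to0$ as $x(0)\to0$.
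Then $\sqrt n\,\Gamma\ge\Theta$.
\end{theorem}
\begin{proof}
(i) Let $\delta_0:=\xi/(2\|W_0\|)$.
Replacing $A_\star$ by $A_\star+\Delta$ with $\|\Delta\|\le\delta_0$ gives a system in $\cC$.
Its closed-loop linearization has the form $J+\smat{\Delta&0\\0&0}$ and has no eigenvalue with positive real part.
Let $\Psi(s)$ be the upper left $n\times n$ block of $(sI-J)^{-1}$.
The first block row of $(sI-J)(sI-J)^{-1}=I$ shows that the columns of $(sI-A_\star)\Psi(s)-I$ are combinations of those of $B_\star$.

Take real unit vectors $a,b$ and $\Delta=\vartheta\delta_0ba^\top$ with $\vartheta\in[-1,1]$.
The matrix determinant lemma gives $1-\vartheta\delta_0a^\top\Psi(s)b\ne0$ for $\re s>0$.
So $\psi:=\delta_0a^\top\Psi b$ omits all real values of modulus at least $1$.
In particular $|\psi(2)|<1$, because $\psi(2)$ is real.
By Schottky's theorem \cite{conway}, holomorphic functions that omit $\pm1$ and are bounded by $1$ at a given point are uniformly bounded on compact sets.
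Thus $\max_\cK\|\Psi\|\le c/\delta_0$ with $c$ depending only on $\alpha$.
Now apply Lemma~\ref{lem:jensen} and decrease $c_1$.

(ii) Let $Y_\vartheta(t)$ have as columns the solutions from $\vartheta$ times the coordinate vectors, divided by $\vartheta$.
Then $Y_\vartheta(0)=I$ and $\|Y_\vartheta\|\le\sqrt n\,\Gamma$.
With $\Pi:=\Pi^\perp_{\im B_\star}$, the function $\Pi(\dot Y_\vartheta-A_\star Y_\vartheta)$ tends to zero uniformly in time as $\vartheta\to0$.
By Montel's theorem, the Laplace transforms of $Y_\vartheta$ converge along a subsequence to a holomorphic $\Psi$ with $\|\Psi(s)\|\le\sqrt n\,\Gamma/\re s$.
The limit satisfies $\Pi((sI-A_\star)\Psi(s)-I)=0$, and Lemma~\ref{lem:jensen} applies again.
\end{proof}

For $k$ proportional to $n$ and fixed $m$, part (i) makes the program of \cite[Thm.~1]{bsd} infeasible unless $\xi/\|W_0\|$ is exponentially small.
Smooth polynomial or rational laws do not help.
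By part (ii), a controller without exponential overshoot has to use the bilinear term, with inputs that do not vanish near the setpoint.
The next lemma shows that arbitrary accuracy also takes two inputs.

\begin{lemma}
\label{lem:one}
Let $m=1$, $n\ge2$ and $\|E_0\|<\xi$.
For every $\bar x$, Problem~\ref{problem} has no solution when $\epsilon$ is small enough.
\end{lemma}
\begin{proof}
The set $\cC$ has nonempty interior, so it contains a system for which $g_1(\bar x)$ and $A\bar x+d$ are linearly independent.
Straightening $g_1$ gives a smooth function $\phi$ with $\nabla\phi^\top g_1=0$ and $\nabla\phi^\top(Ax+d)\ge1$ on a closed ball around $\bar x$.
For $e=0$ and any input, $\dot\phi\ge1$ in this ball, so no solution stays in it forever.
\end{proof}

\section{Data-driven setpoint control with a bracket margin}
\label{sec:design}

In this section $n$ is arbitrary and $m\ge2$.
Let $\cB:=\{x\colon|x-\bar x|\le2R\}$ and suppose that $\hat S$ has margin $\sigma$ on $\cB$, with degree $r$ and depth $q$.
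Choose $L\ge\max\{1,\|\hat N_1\|,\|\hat N_2\|\}$ and $\rho\ge\max_\cB|\bx|$, and set
\begin{equation}
\label{param}
\begin{aligned}
\beta&:=2^{-r-1}\Big(\frac{\sigma}{\rho(64L)^r}\Big)^5, &
\nu&:=\Big\lceil\frac{8(q+1)\rho}{\epsilon}\Big\rceil,\\
\gamma&:=1+\bar e+\rho\big(\|[\hat A~\hat d]\|+\delta\big), &
h&:=\frac{\beta}{8\nu},\\
\tau&:=h\beta\rho/(32\gamma).
\end{aligned}
\end{equation}

A \emph{pulse} of area $a$ on input $i$ is a constant signal on that input with time integral $a$.
Its transition matrix for $\dot\bx=\sum_iu_iN_i\bx$ is $\exp(aN_i)$, whatever its duration.
A \emph{train} is a finite sequence of pulses.
Its \emph{reverse} has the opposite order and signs, and hence the inverse transition matrix.

To a bracket $w$ and a number $z$ we associate a train as follows.
Each occurrence of a letter $i$ in $w$ stands for a pulse of area $z/(64L\nu)$ on input $i$.
For the leftmost letter of $w$, this area is multiplied by $\beta$.
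A sub-bracket $[w',w'']$ stands for $\nu$ repetitions of the sequence: reverse of $w''$, reverse of $w'$, $w''$, $w'$.
Its transition matrix is thus given by the classical commutator product
\begin{equation}
\label{comm}
\Phi_{[w',w'']}=\big(\Phi_{w'}\Phi_{w''}\Phi_{w'}^{-1}\Phi_{w''}^{-1}\big)^\nu .
\end{equation}
Denote the transition matrix of the whole train by $\Phi_{w,z}$.
The \emph{library} consists of the pairs $(w,z)$ in which $w$ has degree at most $r$ and depth at most $q$, and $z\in[1/2,1]$ is a multiple of $\beta$.
It has at most $8^r/\beta$ elements, and each train has at most $(4\nu)^q$ pulses.

The controller acts at the times $t_k=k\tau$.
It measures $x=x(t_k)$ and sets $\ell:=(x-\bar x)/|x-\bar x|$, or any unit vector if $x=\bar x$.
It then selects from the library
\begin{equation}
\label{law}
(w,z)\in\arg\max\big|\ell^\top(\hat\Phi_{w,z}-I)\bx\big| .
\end{equation}
On $[t_k,t_{k+1})$ it plays this train if $\ell^\top(\hat\Phi_{w,z}-I)\bx<0$, and its reverse otherwise, with pulses of equal duration.

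\begin{lemma}
\label{lem:train}
Let $\delta\le\beta/4$ and $S\in\cC$.

(a) During any train of the library or its reverse, the transition matrix from the start and its inverse are within $(q+1)/\nu$ of $I$.

(b) On the library, $\|\Phi_{w,z}-I\|\le h$ and $\|\Phi_{w,z}-\hat\Phi_{w,z}\|\le h\beta/2$.

(c) For all $x\in\cB$ and all unit $\ell$, the maximum in \eqref{law} is at least $h\beta\rho$.
\end{lemma}
\begin{proof}
Allow complex matrices with $\|N_i\|\le2L$ and complex $|z|\le2$.
Replace the factor $\beta$ at the leftmost letter by a complex $\vartheta$ with $|\vartheta|\le1$.
All transition matrices are holomorphic in these variables, and by \eqref{delta} this range covers $\cC$.

Put $a:=1/(8\nu)$.
We claim that $\|\Phi^{\pm1}-I\|\le a$ for every sub-bracket.
For a letter, the exponent has norm at most $a/2$, and $\exp(a/2)-1\le a$.
For $[w',w'']$, let $\Omega$ be the product in parentheses in \eqref{comm}.
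Then
\begin{equation}
\label{omega}
\Omega-I=[\Phi_{w'}-I,\Phi_{w''}-I]\,\Phi_{w'}^{-1}\Phi_{w''}^{-1}.
\end{equation}
This and the same identity for $\Omega^{-1}$ give $\|\Omega^{\pm1}-I\|\le2a^2(1+a)^2\le3a^2$.
Hence $\|\Omega^{\pm j}-I\|\le\exp(3a^2\nu)-1\le a$ for $0\le j\le\nu$, which proves the claim.

(a) An initial part of the train of $[w',w'']$, or of its reverse, consists of some full repetitions, at most three full subtrains and an initial part of one subtrain.
By induction, its transition matrix is a product of at most $4q+1$ factors which, together with their inverses, are within $a$ of $I$.
Finally, $\exp((4q+1)a)-1\le(q+1)/\nu$.

(b) For $\vartheta=0$ we have $\Phi_{w,z}=I$.
By the Schwarz lemma, $\|\Phi_{w,z}-I\|\le\beta a=h$ at $\vartheta=\beta$, on the whole complex range of $z$ and $N_i$.
Now substitute $\hat N_i+\zeta(N_i-\hat N_i)$ for $N_i$, with $|\zeta|\le1/\delta$.
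The difference from $\hat\Phi_{w,z}$ vanishes at $\zeta=0$ and has norm at most $2h$.
At $\zeta=1$ its norm is therefore at most $2h\delta\le h\beta/2$.

(c) By the margin, choose $w$ of degree $p\le r$ and depth at most $q$ with $|\ell^\top\hat g_w(x)|\ge\sigma$.
Let $f(z):=\ell^\top(\hat\Phi_{w,z}-I)\bx/(h\rho)$, so that $|f|\le1$ for $|z|\le2$.
Induction with \eqref{comm} and \eqref{omega} gives
\[
\hat\Phi_{w,z}=I+\beta\nu^{p-1}\Big(\frac{z}{64L\nu}\Big)^p\hat N_w+O(z^{p+1}).
\]
So $f_0(z):=f(z)/z^p$ is holomorphic and bounded by $1$ on the unit disc, and $|f_0(0)|\ge\sigma/(\rho(64L)^r)$.
Apply the two-constants theorem to the unit disc slit along $[1/2,1]$.
It gives $|f_0(0)|\le\max_{[1/2,1]}|f_0|^\omega$, where $\omega=\frac2\pi\arcsin\frac13>\frac15$ is the harmonic measure of the slit at $0$, see \cite{gm}.
Hence $\max_{[1/2,1]}|f|\ge2^{-r}|f_0(0)|^5\ge2\beta$.
Cauchy's estimate gives $|f'|\le1$ on the unit disc, so $|f|\ge\beta$ at some multiple of $\beta$ in $[1/2,1]$.
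\end{proof}

\begin{theorem}
\label{thm:design}
Under Assumption~\ref{ass:rank}, let $\hat S$ have margin $\sigma$ on $\cB$ with degree $r$ and depth $q$, and let $\delta\le\beta/4$.
Then the controller \eqref{param}--\eqref{law} solves Problem~\ref{problem}, and
\begin{equation}
\label{amp}
|u(t)|\le4\gamma\beta^{-2}(4\nu)^q\qquad\forall t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Each pulse has area at most $1/(64\nu)$ in modulus and lasts at least $\tau/(4\nu)^q$, which gives \eqref{amp}.
From \eqref{param},
\begin{equation}
\label{small}
h\le\beta\epsilon/(64\rho),\qquad 4\gamma\tau=h\beta\rho/8\le\epsilon/8 .
\end{equation}

Let $r_k:=|x(t_k)-\bar x|$ and suppose that $r_k\le R$.
While $x\in\cB$, the last term of \eqref{hom} has norm at most $\gamma$.
By Lemma~\ref{lem:train}(a), the transition matrix between any two times in $[t_k,t_{k+1}]$ has norm at most $4$.
So this term contributes at most $4\gamma\tau$ to the variation-of-constants formula, and
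\begin{equation}
\label{exc}
|x(t)-x(t_k)|\le(q+1)\rho/\nu+4\gamma\tau\le\epsilon/4 .
\end{equation}
In particular, $x$ does not leave $\cB$ on this interval.

Let $\Delta:=x(t_{k+1})-x(t_k)$ and $\Phi:=\Phi_{w,z}$.
Note that $\Phi^{-1}-I=-(\Phi-I)+(\Phi-I)^2\Phi^{-1}$.
Thus $\Delta$ differs from $\pm(\Phi-I)\bx(t_k)$, with the minus sign for the reverse, by at most $2h^2\rho+4\gamma\tau\le h\beta\rho/4$.
Parts (b) and (c) of Lemma~\ref{lem:train} now give $|\Delta|\le2h\rho$ and $\ell^\top\Delta\le-h\beta\rho/4$.
If $r_k\ge\epsilon/4$, then by \eqref{small}
\[
r_{k+1}\le r_k+\ell^\top\Delta+\frac{|\Delta|^2}{2r_k}\le r_k-\frac{h\beta\rho}{8}\le r_k-\tau .
\]
If $r_k<\epsilon/4$, then $r_{k+1}\le\epsilon/2$ by \eqref{exc}.
By induction, $r_k\le\max\{r_0-t_k,\epsilon/2\}\le R$ for all $k$.
Together with \eqref{exc} and $\tau\le\epsilon/8$, this yields \eqref{goal}.
\end{proof}

\begin{remark}[Exact regulation]
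\label{rem:exact}
The condition $\delta\le\beta/4$ does not involve $\epsilon$.
One can therefore run the controller with accuracies $\epsilon,\epsilon/2,\epsilon/4,\dots$ in turn, each for a time of at least $R$.
By \eqref{goal}, $x(t)\to\bar x$ for all $S\in\cC$, although the bound \eqref{amp} then grows without limit.
If $0<|x(0)-\bar x|\le\min\{1,R\}$, starting with $\epsilon=|x(0)-\bar x|$ also gives $|x(t)-\bar x|\le2|x(0)-\bar x|$.
There is no conflict with \cite[Lemma~2]{bsd}, which rules out a common constant equilibrium input.
\end{remark}

At one point $x$, the margin can be bounded through the $n$-th singular value of the matrix with columns $\hat g_w(x)$.
We do not offer an efficient test on a large ball.
We show instead that the margin is there with high probability.

\section{Data-driven setpoint control with two randomly perturbed inputs}
\label{sec:main}

\begin{assumption}
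\label{ass:random}
We have $m\ge2$ and $\|[A_\star~d_\star]\|\le1$.
For $i=1,2$, the matrices $M_i=[C_i~b_i]$ of the plant are
\[
M_i=M_i^0+\varsigma Z_i/\sqrt n .
\]
Here $\varsigma\in(0,1]$, the $M_i^0$ are deterministic with $\|M_i^0\|\le1$, and all entries of $Z_1$ and $Z_2$ are independent standard Gaussian variables.
\end{assumption}

The perturbation has norm about $2\varsigma$.
It is drawn once, is part of the plant and is unknown to the controller.

\begin{theorem}
\label{thm:main}
For each $\varsigma\in(0,1]$ there are $\kappa$ and $n_0$ such that, under Assumption~\ref{ass:random} and for $n\ge n_0$, the following holds with probability at least $1-\exp(-n)$.
For all data satisfying Assumption~\ref{ass:rank} and $\delta\le n^{-\kappa}$, all $|\bar x|\le1$ and all $\epsilon\in(0,1]$, the controller of Section~\ref{sec:design} solves Problem~\ref{problem} with $R=\bar e=1$.
Its library has at most $n^\kappa$ elements, and
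\[
|u(t)|\le n^\kappa\epsilon^{-q},\qquad q\le\log_2\log_2n+\kappa .
\]
\end{theorem}

For fixed $\epsilon$, the factor $\epsilon^{-q}$ is polylogarithmic in $n$.
Remark~\ref{rem:exact} applies as well.
We deduce Theorem~\ref{thm:main} from the next result.

\begin{theorem}
\label{thm:margin}
For each $\varsigma\in(0,1]$ there are $\kappa_0$ and $n_0$ such that, under Assumption~\ref{ass:random} and for $n\ge n_0$, the following holds with probability at least $1-\exp(-n)$.
The plant satisfies $\|N_1\|,\|N_2\|\le6$ and has margin $n^{-\kappa_0}$ on $\{|x|\le3\}$, with degree $r\le2\log_2n$ and depth $q\le\log_2\log_2n+\kappa_0$.
\end{theorem}

From now on $n$ is large, and $c\ge1$ denotes constants that depend only on $\varsigma$ and may change from one occurrence to the next.

\begin{proofof}{Theorem~\ref{thm:main}}
Work on the event of Theorem~\ref{thm:margin}.
Since $\delta\le1$ and $\cB\subset\{|x|\le3\}$, we can take $L=7$ and $\rho=4$, and then $\gamma\le14$.
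For a bracket of degree at most $r$, multilinearity and \eqref{delta} give $\|\hat N_w-N_w\|\le r14^r\delta\le n^c\delta$.
If $\kappa$ is large, $\hat S$ thus has margin $\sigma=n^{-\kappa_0}/2$ on $\cB$.
Then $\beta\ge n^{-c}$, and $\delta\le\beta/4$ for large $\kappa$.
Theorem~\ref{thm:design} applies.
The remaining claims follow from $8^r/\beta\le n^c$ and $(4\nu)^q\le(132(q+1))^q\epsilon^{-q}\le n^c\epsilon^{-q}$.
\end{proofof}

We now prove Theorem~\ref{thm:margin}.
For fixed $(\ell,x)$ we multiply out brackets from both ends, starting at $\ell$ and at $\bx$.
If each end yields a large multiple of $\sqrt n$ well-conditioned directions, the factor in the middle supplies enough independent Gaussian variables for a union bound over $(\ell,x)$.
The difficulty is that, with only two matrices, some starting vectors do satisfy linear relations, for example the eigenvectors.
We must show that these relations cannot destroy all the directions.

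\subsection{Lie polynomials}

Let $\cT_j$ be the space of homogeneous polynomials of degree $j$ in noncommuting variables $\sa_1,\sa_2$.
We declare the monomials orthonormal, so that $\cT_{i+j}=\cT_i\otimes\cT_j$.
Let $\cL_j\subset\cT_j$ be the span of the brackets of degree $j$, and let $\cT:=\bigoplus_j\cT_j$ and $\cL:=\bigoplus_j\cL_j$.
We use four standard facts \cite{reut}.

(L1) $\dim\cL_j\sim2^j/j$ as $j\to\infty$ (Witt).

(L2) The ordered products of the elements of an ordered basis of $\cL$ form a basis of $\cT$ (Poincar\'e--Birkhoff--Witt).

(L3) Commuting elements of $\cL$ are linearly dependent, because subalgebras of $\cL$ are free (Shirshov--Witt).

(L4) Writing all monomials backwards multiplies an element of $\cL_j$ by $(-1)^{j-1}$.

For $\lambda\in\cT_j$, let $\Lambda:=I\otimes\lambda^\top$ be the map that pairs the last $j$ variables of each monomial with $\lambda$.
It is defined in degrees at least $j$, and $\Lambda(PQ)=P\,\Lambda Q$ if $\deg Q\ge j$.

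\begin{lemma}
\label{lem:lie}
For each $j\ge0$ and each large enough $j'$ there is $a>0$ with the following property.
For every unit $\lambda\in\cT_j$, $|\Lambda P|\ge a|P|$ holds on a subspace of $\cL_{j'}$ of dimension at least $2^{0.8j'}$.
\end{lemma}
\begin{proof}
First, some homogeneous $Q\in\cL$ of degree at least $j$ has $\Lambda Q\ne0$.
Otherwise $\Lambda$ vanishes on the left ideal generated by $\bigoplus_{i\ge j}\cL_i$.
By (L2), the quotient of $\cT$ by this ideal is spanned by ordered products of finitely many homogeneous elements.
Its part of degree $i$ then has dimension polynomial in $i$.
But $\Lambda$ has rank $2^{i-j}$ on $\cT_i$, a contradiction.
By compactness of the unit sphere of $\cT_j$, we can choose $\deg Q\le\bar\jmath$ with $\bar\jmath$ independent of $\lambda$.

Let $j'>2\bar\jmath$.
We claim that $P\mapsto\Lambda[P,Q]$ is injective on $\cL_{j'-\deg Q}$.
Suppose that $P\,\Lambda Q=Q\,\Lambda P$.
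Apply to the last $\deg Q-j$ variables a functional that maps $\Lambda Q$ to $1$.
This shows that $Q$ is a left factor of $P$.
By (L4) it is also a right factor, say $P=P'Q$.
Then $P\,\Lambda Q=QP'\,\Lambda Q$, so $P=QP'$ and $PQ=QP'Q=QP$.
Since $\deg P>\deg Q$, (L3) gives $P=0$.

By (L1), $\Lambda$ therefore has rank at least $2^{0.8j'}$ on $\cL_{j'}$ for all unit $\lambda$, once $j'$ is large.
Its singular value of index $\lceil2^{0.8j'}\rceil$ is positive and continuous in $\lambda$, so it has a positive minimum.
\end{proof}

We can now fix the degrees.
Let $D$ be the largest integer of the form $\mu2^i$, with $\mu\in\{8,\dots,15\}$, that does not exceed $0.9\log_2n$.
Consecutive integers of this form have ratio at most $9/8$, so
\[
n^{0.8}\le2^D\le n^{0.9}.
\]
Put $j_0:=0$.
Choose $j_1<\dots<j_{24}$ successively, each equal to $\mu$ times a power of $2$, so that Lemma~\ref{lem:lie} applies to $(j_{k-1},j_k)$ and
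\[
2^{0.8j_k}\ge24f_k,\qquad f_k:=\lceil4\cdot2^{0.7j_k}\rceil .
\]
These numbers depend only on $\mu$, so they are bounded by an absolute constant.
For large $n$, each $D/j_k$ is a power of $2$ larger than $1$.
Set
\[
r:=2D,\quad q:=\lceil\log_2D\rceil+j_{24}+1,\quad K:=\lceil4\sqrt n\rceil .
\]

To a subspace $U\subset\cL_{j_k}$ of dimension $f_k$ we associate a subspace $\cP(U)\subset\cL_D$.
Start with an orthonormal basis of $U$.
Repeatedly replace the current family by the elements $[P,Q]/\sqrt2$, one for each unordered pair of distinct members, until the degree is $D$.
Each step preserves orthonormality and turns $f$ elements into $\binom f2\ge f^2/4$.
The final family thus has at least $4(f_k/4)^{D/j_k}\ge2^{0.7D}\ge n^{0.56}\ge2K$ elements.
Let $\cP(U)$ be the span of the first $2K$ of them.
It has two properties.

(P1) $\cP(U)\subset\cT_{D-j_k}\otimes U$.

(P2) Each unit element of $\cP(U)$ is a combination of brackets of degree $D$ and depth at most $q-1$, with coefficients whose moduli sum to at most $n^c$.

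For (P2), the corresponding sum is at most $c$ for a unit element of $\cL_{j_k}$, and each step at most squares it.
This gives the bound $\sqrt{2K}c^{D}$, which is polynomial in $n$.

\subsection{Expansion from one vector}

We use three elementary facts, see, e.g., \cite{versh}.
The first is the conditioning technique used in \cite{bolt}.

(G1) Reveal linear functionals of a standard Gaussian vector one at a time, each chosen according to the values already seen.
Given these values, the component orthogonal to the revealed functionals is still standard Gaussian.

(G2) If $y\in\real^a$, $a\ge n/2$, is Gaussian with covariance $\varsigma^2I/n$ and any mean, then $\Prob(|y|\le t)\le(ct)^a$.

(G3) A subset of the unit ball of an $a$-dimensional normed space contains a $t$-net of at most $(3/t)^a$ points, for $0<t\le1$.

Let $(G_1,G_2)$ be either $(C_1^\top,C_2^\top)$ acting on $\real^n$, or $(N_1,N_2)$ acting on $\real^{n+1}$.
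In both cases, the entries of the first $n$ rows are independent Gaussian variables of variance $\varsigma^2/n$.
For a subspace $V$, define
\[
H_V\colon V\times V\to V^\perp,\quad (y_1,y_2)\mapsto\Pi_V^\perp(G_1y_1+G_2y_2).
\]

\begin{lemma}
\label{lem:uniform}
There are $\eta\in(0,1)$, depending only on $\varsigma$, and an event $\cA$ of probability at least $1-3\exp(-2n)$ on which the following hold.
We have $\|N_1\|,\|N_2\|\le6$.
For both choices of $(G_1,G_2)$ and every $V$ of dimension $p\le2^{j_{24}+1}$, the map $H_V$ has at least $p$ singular values no smaller than $\eta$.
\end{lemma}
\begin{proof}
With probability at least $1-\exp(-2n)$ we have $\|Z_i\|\le\sqrt n+\sqrt{n+1}+2\sqrt n\le5\sqrt n$, see \cite{ds}.
This gives the norm bounds.

Suppose that they hold and that the second statement fails for $V$.
Let the columns of $O$ be an orthonormal basis of $V$.
Some $Y\in\real^{2p\times(p+1)}$ with orthonormal columns then satisfies
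\[
\|(I-OO^\top)[G_1O~~G_2O]\,Y\|<\eta .
\]
The same holds with $c\eta$ in place of $\eta$ at a point of an $\eta$-net of the pairs $(O,Y)$.
By (G3), such a net needs at most $(3/\eta)^{p(n+1)+2p(p+1)}$ points.
For fixed $(O,Y)$, the $p+1$ columns of $[G_1O~~G_2O]Y$ are independent Gaussian vectors in $\real^n$ with covariance $\varsigma^2I/n$.
Project them onto an $(n-p)$-dimensional subspace of $\real^n$ orthogonal to $\im O$.
By (G2), the inequality has probability at most $(c\eta)^{(p+1)(n-p)}$.
The union bound is at most $c^n\eta^{n-3p^2-4p}$.
For a small constant $\eta$, its sum over $p$ and the two choices is at most $\exp(-2n)$.
\end{proof}

Fix a deterministic vector $v$ with $|v|\ge1$.
Let $V_j$ be the span of the vectors $P(G)v$ with $\deg P\le j$, and let $V_{-1}:=\{0\}$.
Define
\[
F_j\colon\cT_j\to V_j\cap V_{j-1}^\perp,\qquad F_jP:=\Pi^\perp_{V_{j-1}}P(G)v .
\]
Let $H_{j+1}$ be the restriction of $H_{V_j}$ to $\im F_j\times\im F_j$.
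Write $P\in\cT_{j+1}$ as $\sa_1P_1+\sa_2P_2$.
Since $G_iV_{j-1}\subset V_j$, we have $F_{j+1}P=H_{j+1}(F_jP_1,F_jP_2)$, that is,
\begin{equation}
\label{rec}
F_{j+1}=H_{j+1}(I_2\otimes F_j).
\end{equation}
By the \emph{first $j$ levels} we mean the vectors $P(G)v$ with $\deg P\le j$.

\begin{lemma}
\label{lem:root}
There are $24^2$ subspaces of the form $\cP(U)$, determined by the first $j_{24}$ levels, with the following property for each $\theta\in(0,1)$.
On $\cA$, outside an event of probability at most $(n^c\theta^6)^n$, one of them satisfies
\[
|F_DP|\ge\theta^2|P|/c\qquad\forall P\in\cP(U).
\]
The constants do not depend on $v$ or $\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: a product bound.}
The first $j$ levels reveal $G_1$ and $G_2$ only on $V_{j-1}$.
By (G1), given these levels, $H_{j+1}$ is Gaussian.
Call a map \emph{fresh} if its domain has dimension at most $2n^{0.9}$ and if, given the past, its projection onto some subspace of dimension at least $n-2n^{0.9}$ has independent Gaussian entries of variance $\varsigma^2/n$ in orthonormal bases.
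Since $\dim V_D\le2n^{0.9}$, the maps $H_1,\dots,H_D$ are successively fresh: for $H_{j+1}$, project onto $V_j^\perp\cap\real^n$.
In particular they are almost surely injective, so $\dim V_j=2^{j+1}-1$.

For a fresh $H$, let $\chi(H):=\min\{1,s_{\min}(H)\}$ if $\|H\|\le9$, and $\chi(H):=1$ otherwise.
If $\chi(H)\le t<1$, then $|Hy|\le10t$ at some point of a $t$-net of the unit sphere.
By (G2) and (G3), this has conditional probability at most $c^nt^{n/2}$.
Hence the conditional expectation of $\chi(H)^{-n/4}$ is at most $c^n$.
For any sequence of at most $24D$ successively fresh maps, Markov's inequality gives
\begin{equation}
\label{prod}
\Prob\Big(\prod\chi(H)\le\theta^{24}\Big)\le c^{24Dn}\theta^{6n}\le(n^c\theta^6)^n .
\end{equation}
On $\cA$, all the fresh maps in this proof have norm at most $6\sqrt2<9$, so $s_{\min}\ge\chi$.

\emph{Step 2: one direction survives the early levels.}
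On $\cA$, apply Lemma~\ref{lem:uniform} to $V_j$ with $j<j_{24}$.
The maps $H_{V_j}$ and $H_{j+1}$ have the same nonzero singular values, and the domain of $H_{j+1}$ has dimension $\dim V_j+1$.
So at most one singular value of $H_{j+1}$ is below $\eta$.
The largest singular value of $I_2\otimes F_j$ has multiplicity at least two.
By \eqref{rec}, $\|F_{j+1}\|\ge\eta\|F_j\|$.
Thus $\|F_j\|\ge\eta^j$ for $j\le j_{24}$.

\emph{Step 3: many Lie polynomials survive at some level $j_k$.}
For each $k=1,\dots,24$, let $\lambda$ be a unit right singular vector of $F_{j_{k-1}}$ for its largest singular value.
Let $U_k\subset\cL_{j_k}$ be the subspace that Lemma~\ref{lem:lie} provides for $\lambda$.
By grouping orthonormal right singular vectors of $F_{j_k}|_{U_k}$, choose subspaces $U_{k,1},\dots,U_{k,24}\subset U_k$ of dimension $f_k$ whose images under $F_{j_k}$ are mutually orthogonal.
The subspaces in the statement are the $\cP(U_{k,a})$.

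Apply \eqref{prod} to $H_1,\dots,H_{j_{24}}$.
Outside the exceptional event, some $k$ satisfies $\prod_{j_{k-1}<j\le j_k}\chi(H_j)>\theta$.
For this $k$ and all $P\in U_k$, \eqref{rec} and Step~2 give, on $\cA$,
\begin{align}
|F_{j_k}P|&\ge\theta\,|(I\otimes F_{j_{k-1}})P|\notag\\
&\ge\theta\,\|F_{j_{k-1}}\|\,|\Lambda P|\ge\theta|P|/c . \label{window}
\end{align}

\emph{Step 4: one group survives up to level $D$.}
Fix any $k$.
For $j_k\le j\le D$, let $Y_{j,0}:=\{0\}$ and
\[
Y_{j,a}:=F_j\big(\cT_{j-j_k}\otimes(U_{k,1}+\dots+U_{k,a})\big).
\]
By \eqref{rec}, $Y_{j+1,a}=H_{j+1}(Y_{j,a}\times Y_{j,a})$.
Let $H_{j+1,a}$ be the restriction of $\Pi^\perp_{Y_{j+1,a-1}}H_{j+1}$ to pairs of vectors in $Y_{j,a}\cap Y_{j,a-1}^\perp$.
These domains are mutually orthogonal as $a$ varies, and $Y_{j+1,a-1}$ is known once $H_{j+1}$ has been revealed on the earlier ones.
By (G1), the maps $H_{j+1,a}$, ordered first by $j$ and then by $a$, are successively fresh.
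Here we project onto $(V_j+Y_{j+1,a-1})^\perp\cap\real^n$.

Apply \eqref{prod} to these maps, once for each $k$.
Outside $24$ further exceptional events, each $k$ has an index $a$ with $\prod_j\chi(H_{j+1,a})>\theta$.
For $P=\sa_1P_1+\sa_2P_2\in\cT_{j+1-j_k}\otimes U_{k,a}$, \eqref{rec} gives
\begin{align*}
&\dist(F_{j+1}P,Y_{j+1,a-1})^2\\
&\qquad\ge s_{\min}(H_{j+1,a})^2\sum_{i=1}^2\dist(F_jP_i,Y_{j,a-1})^2 .
\end{align*}
For $P\in U_{k,a}$ we have $\dist(F_{j_k}P,Y_{j_k,a-1})=|F_{j_k}P|$, by the choice of the groups.
Take $k$ from Step~3 with its index $a$, and iterate from \eqref{window}.
This gives $|F_DP|\ge\theta^2|P|/c$ on $\cT_{D-j_k}\otimes U_{k,a}$, which contains $\cP(U_{k,a})$ by (P1).
\end{proof}

\subsection{Joining the two ends}

\begin{proofof}{Theorem~\ref{thm:margin}}
Let $\theta\in(0,1)$ be a parameter, on which no constant below depends.
On $\cA$, brackets of degree $r$ satisfy $\|N_w\|\le12^r\le n^c$.
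By (G3), the unit sphere and the ball $\{|x|\le3\}$ have deterministic nets, each of at most $(n^c\theta^{-5})^n$ points, with the following property.
If $\cA$ holds and the plant does not have margin $\theta^5$, then some pair $(\ell,x)$ of net points satisfies
\begin{equation}
\label{bad}
|\ell^\top g_w(x)|\le2\theta^5
\end{equation}
for all $w$ of degree $r$ and depth at most $q$.

Apply Lemma~\ref{lem:root} to $(C_1^\top,C_2^\top)$ with $v=\ell$, and to $(N_1,N_2)$ with $v=\bx$, for all net points.
We mark the two cases by superscripts $\ell$ and $x$.
The exceptional events have total probability at most $(n^c\theta)^n$.
On the rest of $\cA$, every net pair has subspaces $\cP$ and $\cQ$, among those listed in that lemma for $\ell$ and for $\bx$, such that
\begin{equation}
\label{good}
\begin{aligned}
|F^\ell_DP|&\ge\theta^2|P|/c &&\forall P\in\cP,\\
|(I_2\otimes F^x_{D-1})Q|&\ge\theta^2|Q|/c &&\forall Q\in\cQ .
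\end{aligned}
\end{equation}
The second line uses \eqref{rec} and $\|H^x_D\|\le9$.

Fix a net pair.
We bound the probability that \eqref{bad} holds and that such subspaces exist, without conditioning on $\cA$.
Reveal $M_i^\top y$ for $y\in V^\ell_{D-1}$, level by level, and then $M_iy$ for $y\in V^x_{D-2}$.
This determines the first $D$ levels from $\ell$ and the first $D-1$ levels from $\bx$.
It thus decides whether subspaces satisfying \eqref{good} exist.
Condition on this information and suppose that they do.
By (G1), $M_i$ is then distributed as a known matrix plus
\[
\frac{\varsigma}{\sqrt n}\,\Pi^\perp_{V^\ell_{D-1}}Z_i'\,\Pi^\perp_{V^x_{D-2}},
\]
where $Z_1'$ and $Z_2'$ are independent standard Gaussian matrices.

For $P=\sum_i\sa_iP_i$ and $Q=\sum_i\sa_iQ_i$ in $\cL_D$, define
\begin{align*}
b(P,Q)&:=\ell^\top[P(N),Q(N)]\bx\\
&\phantom{:}=\sum_{i=1}^2\ell^\top\big(P(C)M_iQ_i(N)-Q(C)M_iP_i(N)\big)\bx ,
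\end{align*}
where polynomials are evaluated at $(N_1,N_2)$ or $(C_1,C_2)$.
The vectors on both sides of each displayed $M_i$ are known.
By (L4), $P(C)^\top\ell=(-1)^{D-1}P(C^\top)\ell$.
So $b(P,Q)$ is a known number plus $(-1)^{D-1}\varsigma/\sqrt n$ times
\begin{equation}
\label{two}
\sum_i(F^\ell_DP)^\top Z_i'F^x_{D-1}Q_i-\sum_i(F^\ell_DQ)^\top Z_i'F^x_{D-1}P_i .
\end{equation}

Choose $K$ orthonormal elements $Q$ of $\cQ$.
Since $\dim\cP=2K$, we can choose $K$ orthonormal elements $P$ of $\cP$ with $F^\ell_DP\perp F^\ell_DQ$ for all the chosen pairs.
Over these $K^2$ pairs, the two sums in \eqref{two} form independent Gaussian vectors.
The covariance of the first is the Kronecker product of the Gram matrices of the vectors $F^\ell_DP$ and of the vectors $(I_2\otimes F^x_{D-1})Q$.
By \eqref{good}, the $K^2$ numbers $b(P,Q)$ therefore have covariance at least $\theta^8I/(cn)$.

If \eqref{bad} holds, (P2) gives $|b(P,Q)|\le n^c\theta^5$ for all the chosen pairs.
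Bounding the Gaussian density by its maximum, this has conditional probability at most $(n^c\theta)^{K^2}$.
Since $K^2\ge16n$, this is at most $(n^c\theta)^{16n}$ when $n^c\theta\le1$.

Summing over the net pairs, the probability that $\cA$ or the margin $\theta^5$ fails is at most
\[
3\exp(-2n)+(n^c\theta)^n+(n^c\theta^{-5})^{2n}(n^c\theta)^{16n}.
\]
Take $\theta=n^{-\kappa_1}$ with a large constant $\kappa_1$.
The sum is then at most $\exp(-n)$.
The theorem follows with $\kappa_0$ any constant that is at least $5\kappa_1$ and at least $j_{24}+2$ for all eight values of $\mu$.
\end{proofof}

\begin{remark}[Role of the assumptions]
By Lemma~\ref{lem:one}, Theorem~\ref{thm:main} fails for $m=1$.
It also fails for $\varsigma=0$.
Indeed, for a linear plant with $\bar x=d_\star=0$, \eqref{goal} and scaling would give $\Gamma=2$ in Theorem~\ref{thm:limits}(ii).
This is impossible for large $n$ when $m$ is fixed and $k$ is proportional to $n$.
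\end{remark}

\section{Analytical example}
\label{sec:example}

Let $m=2$, $d_\star=0$ and $\bar x=0$.
Let $A_\star$ be diagonal with distinct entries in $[1/2,1]$, and draw $M_1$, $M_2$ as in Assumption~\ref{ass:random}.
The pair $(A_\star,B_\star)$ is almost surely controllable, so a stabilizing linear gain exists when the model is known.

Collect $T=3(n+1)$ samples, one for each combination in which $x$ and $u$ are each zero or a coordinate vector, and let $\|E_0\|\le\xi/2$.
Up to permutations, $W_0=J_2\otimes J_n$, where $J_p:=\smat{1&\mathbf 1^\top\\0&I_p}$.
Hence $\|W_0\|$ and $\|W_0^\dagger\|$ are both at most $(1+\sqrt2)(1+\sqrt n)$.

For large $n$, Theorem~\ref{thm:limits}(i) shows that the design of \cite[Thm.~1]{bsd}, like any smooth time-invariant stabilizer of the consistent systems with $d=0$, requires $\xi\le\exp(-an)$ for an absolute constant $a>0$.
On the same data, with probability at least $1-\exp(-n)$, Theorem~\ref{thm:main} solves Problem~\ref{problem} at every accuracy as soon as $\xi\le n^{-\kappa-1}$.

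\section{Conclusion}

For normalized continuous-time bilinear systems of large dimension with two randomly perturbed inputs, setpoint control from noisy data has polynomial cost at any fixed accuracy, with high probability.
Smooth time-invariant stabilization of the same systems can require exponentially accurate data.
The price of the improvement is a persistently oscillating input.
Our analysis assumes exact state samples in closed loop, and the constants $\kappa$ and $n_0$ that the proof produces are far too large for practical use.
Whether a signal-to-noise ratio independent of $n$ suffices remains open.

\end{document}
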